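\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\begin{document}
\title{Global optimization of coherent feedback networks for distributed entanglement generation: a convex description when devices may be replicated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what a linear coherent feedback network can produce when its stations use ideal passive optics to interconnect any number of copies of given noisy devices, such as nondegenerate optical parametric amplifiers (NOPAs) and lossy transmission lines. For stable devices, with delays allowed, the transfer functions and noise spectra of stable networks are described, up to uniform closure, by linear reachability conditions and one convex operator inequality per station. In the infinite bandwidth limit the description is a finite semidefinite program. For $n$ output fields, $4nd$ copies of each device with $d$ outputs then approach the performance of networks of any size. With this many copies, every local minimizer of a convex cost over the scattering matrices is a global minimizer, provided that it meets a rank condition. For finite bandwidth devices that are continuous at zero frequency, twice as many copies give stable networks approaching the same performance at that frequency. For two stations with lossless infinite bandwidth NOPAs and equally lossy lines in both directions, we find all approachable flat spectra in closed form, show that they do not depend on the delay, and obtain the best EPR entanglement under phase noise.
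\end{abstract}

\section{Introduction}
\label{sec:intro}
Einstein-Podolsky-Rosen (EPR) entanglement between propagating Gaussian fields is a basic resource for quantum communication with continuous variables \cite{Weedbrook2012}. Its standard source is the nondegenerate optical parametric amplifier (NOPA) \cite{Ou1992}. When the fields are wanted at distant stations, part of the light must cross lossy lines. The quality of the entanglement then depends on how the amplifiers and lines are wired together, and the wiring may contain feedback loops that run between the stations.

In \cite{SN2015qip}, Shi and Nurdin placed two NOPAs in such a loop and found that it outperforms both a single NOPA and a cascade of two. They went on to optimize the connecting passive network by steepest descent on the unitary group \cite{SN2015acc}, and to study longer chains and phase shifts \cite{SN2015qic,SNphase}. In \cite{SNlocal} they proved that, in the infinite bandwidth limit and for a range of pump amplitudes, their wiring is a local minimizer of the EPR variance among $2\times2$ scattering matrices, and they asked whether a better one exists. Networks of two parametric oscillators have also been optimized numerically \cite{Brif2017}. Behind these works lies a general question: \emph{given imperfect devices, what can be generated by any network built from them, and how can one recognize the best network?} The difficulty is that the closed loop depends rationally on unitary matrices, that the controller is decentralized, that the loop has to be stable, and that no size of network is evidently large enough.

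In this paper, we answer this question when the passive optics is ideal and the devices may be replicated. The devices are arbitrary stable linear systems with additive noise, and they may span several stations. The network may also have signal inputs, so amplifiers and communication channels are covered along with entanglement sources. The results are as follows.
\begin{enumerate}
\item Up to uniform closure over all frequencies, the transfer functions and spectra of stable networks are those satisfying linear reachability conditions and one convex inequality per station (Theorem~\ref{th:main}). No separate stability constraint remains. In particular, every stable feedback network is a limit of networks without loops.
\item In the infinite bandwidth limit, these conditions form a finite semidefinite program, and an explicit number of copies realizes the whole relative interior of the attainable set (Theorem~\ref{th:sdp}). With that many copies, a local minimizer of a convex cost that meets a rank condition is optimal among networks of all sizes (Theorem~\ref{th:local}). For finite bandwidth devices that are continuous at zero frequency, the program gives the exact limit of stable networks at that frequency, and twice as many copies suffice to approach it (Theorem~\ref{th:stable}).
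\item For two stations with lossless infinite bandwidth NOPAs, joined in both directions by lines of power transmissivity $\eta$, we solve the conditions for flat spectra (Theorem~\ref{th:two}). For instance, any Gaussian state can be approached at all frequencies, whatever the delay, with no added noise and with its cross-correlations multiplied by $2\sqrt\eta/(1+\eta)$.
\end{enumerate}
We impose no budget on the number of devices or on the total pump power. For a small prescribed number of devices, such as the two NOPAs of \cite{SNlocal}, our conditions give a bound which need not be attained.

Network synthesis theory \cite{Nurdin2009} realizes any physically realizable linear system, but from ideal components. The Youla parameterization of coherent controllers retains a nonconvex realizability constraint \cite{Sichani2015}. Convex methods are available for passive equalizing filters \cite{Ugrinovskii2023} and for classical passivity-constrained $H_2$ control \cite{Scruggs2025}, and semidefinite relaxations give bounds in photonic design \cite{Gertler2023}. The no-go theorems for Gaussian distillation and repeaters \cite{Giedke2002,Ahmed2026} give necessary conditions for particular tasks. We know of no earlier necessary and sufficient condition for general noisy devices.

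The closest earlier ideas come from quantum query complexity. Our inequality is a distributed and causal analogue of the adversary constraint of Belovs and Yolcu \cite{Belovs2023}, and we unroll feedback loops with their catalyst construction; see also \cite{Belovs2024}. For unitary operations the error due to the missing catalyst stays small. Amplifiers can make it grow exponentially, and we cancel it exactly with an auxiliary network. The use of closed-loop maps as design variables is familiar from system level synthesis \cite{Wang2019}, and Theorem~\ref{th:local} builds on the factorization idea of Burer and Monteiro \cite{Burer2005}.

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:model} defines the networks. Section~\ref{sec:main} characterizes their outputs. Section~\ref{sec:optimization} treats the infinite bandwidth limit, Section~\ref{sec:two} solves the two-station problem, and Section~\ref{sec:conclusion} concludes.

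\section{Preliminaries}
\label{sec:prelim}
We write $\imath=\sqrt{-1}$, and use $\cdot^T$, $\cdot^*$ and $\cdot^\#$ for the transpose, the adjoint and the entrywise conjugate. For a function of the Laplace variable, $f^\#(s)=f(s^*)^\#$, and $f$ is called \emph{real} if $f^\#=f$. The operator norm is $\|\cdot\|$, and its essential supremum over frequency is $\|\cdot\|_\infty$. With sizes set by the context,
\begin{equation}
\Omega=I\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\tilde K=I\otimes\begin{bmatrix}1\\-\imath\end{bmatrix},\qquad
\sigma=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\end{equation}
Thus $\tilde K^*\tilde K=2I$, $\tilde K^T\tilde K=0$ and $\tilde K\tilde K^*=I+\imath\Omega$.

\subsection{Linear quantum systems}
Each field is represented by its two quadratures. Spectra are symmetrized and normalized so that the vacuum has spectrum $I$. Transfer functions have entries in an algebra $\cA$, which is one of the following:
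\begin{itemize}
\item $\mathbb{C}$, which is the infinite bandwidth, or \emph{static}, case \cite{Gough2010};
\item the proper rational functions with no pole in $\operatorname{Re}s\ge0$;
\item $H^\infty$, the bounded analytic functions on $\operatorname{Re}s>0$, which include delays.
\end{itemize}
The last two are the \emph{dynamic} cases. A \emph{device} maps input quadratures $x$ to output quadratures
\begin{equation}
y=Px+w. \label{eq:device}
\end{equation}
Here $P$ is a real matrix over $\cA$, and $w$ is a stationary noise with bounded spectrum $N$, uncorrelated with all other noise sources. Lossy amplifiers, thermal lines, measure-and-prepare links and sources without inputs all have this form. On the imaginary axis we set
\begin{equation}
Q=N+PP^*-I. \label{eq:Q}
\end{equation}

A \emph{passive system} acts on annihilation operators by a matrix $\tilde M$ over $\cA$ with $\|\tilde M\|_\infty\le1$. In the static case it is a network of beam splitters and phase shifters with some vacuum inputs and some discarded outputs. The \emph{quadrature form} of any matrix $\tilde M$ over $\cA$ is
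\begin{equation}
M=\tfrac12\tilde K\tilde M\tilde K^*+\tfrac12\tilde K^\#\tilde M^\#\tilde K^T,
\qquad\text{so that}\qquad M\tilde K=\tilde K\tilde M. \label{eq:quad}
\end{equation}
A passive system acts on quadratures by $M$ and adds vacuum noise of spectrum $I-MM^*$. Series and parallel connections of passive systems are passive.

\subsection{The NOPA and EPR entanglement}
A lossless NOPA in the infinite bandwidth limit has $N=0$ and
\begin{equation}
P=\begin{bmatrix}h_1I_2&h_2\sigma\\ h_2\sigma&h_1I_2\end{bmatrix},\qquad h_1^2-h_2^2=1,\quad h_2\ne0, \label{eq:nopa}
\end{equation}
where the real numbers $h_1,h_2$ are fixed by the pump \cite{SNlocal}. It satisfies $P\Omega P^T=\Omega$. The eigenvalues $(h_1\pm h_2)^2-1$ of its matrix $Q$ have opposite signs.

For two fields with spectrum $\Sigma$, the sum of the two-mode squeezing spectra is $V=\Tr[W_1\Sigma]$, where
\begin{equation}
W_\mu=\begin{bmatrix}I_2&\mu\sigma\\ \mu\sigma&I_2\end{bmatrix}. \label{eq:W}
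\end{equation}
The fields are EPR entangled at a frequency where $V<4$ \cite{SNlocal}. Suppose that one output field is rotated by a random constant phase $\psi$ with $\mathbb{E}e^{\imath\psi}=\mu\in[0,1]$. The mean of $V$ is then $V_\mu=\Tr[W_\mu\Sigma]$.

\subsection{A factorization theorem}
For a matrix $B$ over $\cA$, let $\cG(B)=BB^*$ in the static case. In the dynamic cases let $\cG(B)=\mathsf{M}_B\mathsf{M}_B^*$, where $\mathsf{M}_B$ is multiplication by $B$ on the vector Hardy space $H^2$. In all cases $\cG([B_1\ B_2])=\cG(B_1)+\cG(B_2)$. The next result is due to Douglas \cite{Douglas1966} for $\mathbb{C}$ and to Leech \cite{Leech2014} for $H^\infty$. The rational case is proved in \cite{Trent2013,terHorst2013}.

\begin{lemma}
\label{lem:leech}
Let $A$ and $B$ be matrices over $\cA$ with the same number of rows. Then $\cG(B)\le\cG(A)$ if and only if $B=A\tilde M$ for some $\tilde M$ over $\cA$ with $\|\tilde M\|_\infty\le1$.
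\end{lemma}

\section{The system model}
\label{sec:model}
Fix a finite set of stations, indexed by $v$, and a finite \emph{library} of device types $(P_k,N_k)$. Type $k$ has $d_k$ output fields. Each input and output field of a device is located at a prescribed station. For example, a transmission line has its input at one station and its output at another. The network is to have $n$ output fields, with quadrature vector $z$, and possibly some input fields, with quadrature vector $u$. These also have prescribed locations.

Let $U$ be a real matrix whose columns are indexed by the quadratures of located fields. We write $[U]_v$ for the submatrix of $U\tilde K$ formed by the columns of the fields at $v$. Since
\[
2U=(U\tilde K)\tilde K^*+(U\tilde K)^\#\tilde K^T,
\]
the matrices $[U]_v$ determine $U$, and they may be prescribed freely. A matrix $M$ is \emph{local} if it is the quadrature form of a matrix that links only fields at the same station. If $\tilde M_v$ is its block at $v$, then (\ref{eq:quad}) gives
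\begin{equation}
[UM]_v=[U]_v\tilde M_v. \label{eq:local}
\end{equation}

A \emph{network} consists of finitely many devices $j=1,\ldots,m$, of types $k(j)$, and one passive system at each station. Let $P,N,Q$ be the direct sums over these devices, and let $x,y,w$ be the stacked vectors. The network obeys (\ref{eq:device}) and
\begin{equation}
\begin{bmatrix}x\\z\end{bmatrix}=M\begin{bmatrix}y\\u\end{bmatrix}+\nu,\qquad
M=\begin{bmatrix}M_{xy}&M_{xu}\\M_{zy}&M_{zu}\end{bmatrix}, \label{eq:controller}
\end{equation}
where $M$ is local, $\|M\|_\infty\le1$, and the vacuum noise $\nu$ has spectrum $I-MM^*$. The wiring is part of $M$, so every topology is included.

\begin{definition}
A network is \emph{admissible} if $I-PM_{xy}$ is invertible over $\cA$. In the dynamic cases we also call it \emph{stable}. It is \emph{loop-free} if the devices can be ordered so that $M_{xy}$ is strictly block triangular. The \emph{response} of an admissible network is the pair $(F,\Sigma)$, where $F$ is the transfer function from $u$ to $z$, and $\Sigma$ is the spectrum of $z$ when $u$ is in the vacuum state.
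\end{definition}

Loop-free networks are admissible. In the static case admissibility only means that the loop equations can be solved uniquely. We return to its physical meaning in Theorem~\ref{th:stable}.

For an admissible network let $T=M_{zy}(I-PM_{xy})^{-1}=[T_1\ \cdots\ T_m]$, where $T_j$ has size $2n\times2d_{k(j)}$. Solving the loop gives
\begin{equation}
z=Fu+Tw+[TP\ \ I]\,\nu \label{eq:z}
\end{equation}
and
\begin{equation}
[T\ \ F]=[TP\ \ I]\,M. \label{eq:key}
\end{equation}
By (\ref{eq:key}), the last term of (\ref{eq:z}) has spectrum $TPP^*T^*+I-TT^*-FF^*$. Hence the right side of (\ref{eq:z}) has spectrum
\begin{equation}
\Sigma=I+\sum_jT_jQ_{k(j)}T_j^*. \label{eq:Sigma}
\end{equation}
Station by station, (\ref{eq:key}) is equivalent to
\begin{equation}
B_v=A_v\tilde M_v,\qquad A_v=\big[[TP]_v\ \ [I]_v\big],\qquad B_v=\big[[T]_v\ \ [F]_v\big]. \label{eq:AB}
\end{equation}
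By Lemma~\ref{lem:leech}, this equation has a passive solution if and only if
\begin{equation}
H_v:=\cG([I]_v)+\sum_j\Big(\cG([T_jP_{k(j)}]_v)-\cG([T_j]_v)\Big)\ \ge\ \cG([F]_v). \label{eq:balance}
\end{equation}
We call (\ref{eq:balance}) the \emph{balance inequality} at $v$. The controller has disappeared from both (\ref{eq:Sigma}) and (\ref{eq:balance}).

\section{Characterization of the attainable responses}
\label{sec:main}
A solution of the balance inequalities need not come from an admissible network. For example, a NOPA at an isolated station can make $H_v$ as large as we wish, although no input at that station can reach an output elsewhere. We therefore record which transfer functions can connect a station to the outputs. Spans are taken over $\cA$. For $r=0,1,\ldots$, define
\begin{align}
\cR_v^0&=\operatorname{span}\{\text{columns of }[I_{2n}]_v\},\nonumber\\
\cT_k^r&=\{\text{real }2n\times2d_k\text{ matrices }U:\ [U]_v\text{ has columns in }\cR_v^r\text{ for all }v\},\nonumber\\
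\cR_v^{r+1}&=\cR_v^0+\operatorname{span}\{\text{columns of }[UP_k]_v:\ U\in\cT_k^r,\ k\text{ any type}\}. \label{eq:reach}
\end{align}
These spaces increase with $r$. Their unions are denoted by $\cR_v$ and $\cT_k$. They depend only on the library and on the locations of the outputs.

\begin{definition}
The set $\cC$ consists of the pairs $(F,\Sigma)$, with $F$ real over $\cA$, for which there is a finite family $T_j\in\cT_{k(j)}$ satisfying (\ref{eq:Sigma}) and, at every station, (\ref{eq:balance}).
\end{definition}

The next lemma supplies the auxiliary network mentioned in the introduction.

\begin{lemma}
\label{lem:readout}
Let $U$ be a real matrix over $\cA$, with $2n$ rows and located columns, such that $[U]_v$ has columns in $\cR_v$ for all $v$. For all sufficiently small $\varepsilon>0$, there is a loop-free network with transfer function $\varepsilon U$.
\end{lemma}
\begin{proof}
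Attenuation is passive, so it suffices to find one $\varepsilon$. Choose $r$ such that every $[U]_v$ has columns in $\cR_v^r$, and use induction on $r$. By (\ref{eq:local}) and (\ref{eq:reach}),
\[
U=[I\ \ U_1P_{k(1)}\ \cdots\ U_pP_{k(p)}]\,M',
\]
where $M'$ is local and $U_i\in\cT_{k(i)}^{r-1}$, with $p=0$ when $r=0$. By the induction hypothesis there is $\varepsilon'\in(0,1]$ such that each $\varepsilon'U_i$ is the transfer function of a loop-free network.

Apply the passive system $M'/c$ to the input, where $c>\|M'\|_\infty$. Its outputs fall into groups $0,1,\ldots,p$. Attenuate group $0$ by $\varepsilon'$. Send group $i\ge1$ through a device of type $k(i)$ and then through the network for $\varepsilon'U_i$. Merge the $p+1$ results on beam splitters with equal weights. This network is loop-free and has transfer function $\varepsilon'U/(c\sqrt{p+1})$.
\end{proof}

\begin{theorem}
\label{th:main}
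For each of the three choices of $\cA$ and every library, the set $\cC$ is convex and the following hold.
\begin{enumerate}
\item[(i)] The response of every admissible network belongs to $\cC$.
\item[(ii)] For each $(F,\Sigma)\in\cC$ there is a constant $c$ such that, for every integer $\ell\ge1$, some loop-free network with at most $c\ell$ devices has a response $(F_\ell,\Sigma_\ell)$ with
\[
\|F_\ell-F\|_\infty+\|\Sigma_\ell-\Sigma\|_\infty\le c/\ell.
\]
\end{enumerate}
Consequently, the responses of admissible networks, the responses of loop-free networks, and $\cC$ have the same uniform closure.
\end{theorem}
\begin{proof}
Given two points of $\cC$ and $t\in[0,1]$, scale their families by $\sqrt t$ and $\sqrt{1-t}$ and take the union. This forms the convex combinations of $\Sigma$ and of each $H_v$. Moreover,
\begin{equation}
t\cG(B)+(1-t)\cG(B')-\cG(tB+(1-t)B')=t(1-t)\cG(B-B')\ge0. \label{eq:convex}
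\end{equation}
Hence $\cC$ is convex.

(i) In view of Section~\ref{sec:model}, it remains to show that $T_j\in\cT_{k(j)}$. The determinant of $I-PM_{xy}$ is invertible in $\cA$. The Cayley-Hamilton theorem therefore gives a finite sum
\[
T=\sum_rc_rM_{zy}(PM_{xy})^r
\]
with real scalars $c_r\in\cA$. By (\ref{eq:local}), the blocks of $M_{zy}$ lie in the spaces $\cT_k^0$. If the blocks of $U$ lie in the $\cT_k^r$, then the blocks of $UPM_{xy}$ lie in the $\cT_k^{r+1}$, again by (\ref{eq:local}). Thus every term of the sum has its blocks in the $\cT_k$.

(ii) Take a family $T=[T_1\ \cdots\ T_m]$ for $(F,\Sigma)$. Lemma~\ref{lem:leech} gives a local passive $M$ satisfying (\ref{eq:key}). The loop formed by $P$ and $M$ may be unstable or ill posed, so we do not close it. Instead we connect $\ell$ independent copies in a chain:
\[
y_i=Px_i+w_i,\qquad
\begin{bmatrix}x_{i+1}\\z_i\end{bmatrix}=M\begin{bmatrix}y_i\\u_i\end{bmatrix}+\nu_i,\qquad i=1,\ldots,\ell.
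\]
Here $x_1$ is vacuum. The $u_i$ are obtained by mixing $u$ with vacuum on beam splitters so that $\ell^{-1/2}\sum_iu_i=u$. Put $e_i=Tw_i+[TP\ \ I]\nu_i$. Multiplying the second equation by $[TP\ \ I]$ and using (\ref{eq:key}) gives
\[
TPx_{i+1}+z_i=TPx_i+Fu_i+e_i.
\]
Summing over $i$, we obtain
\begin{equation}
\sum_{i=1}^\ell z_i+TPx_{\ell+1}=TPx_1+\sqrt\ell\,Fu+\sum_{i=1}^\ell e_i. \label{eq:telescope}
\end{equation}

The field $x_{\ell+1}$ may be exponentially large in $\ell$, so its term has to be produced exactly. Since $T_j\in\cT_{k(j)}$, the matrix $[TP]_v$ has columns in $\cR_v$. Lemma~\ref{lem:readout} gives a loop-free network, independent of $\ell$, which turns $x_{\ell+1}$ into
\[
z_0=\varepsilon TPx_{\ell+1}+e_0.
\]
Its noise $e_0$ has a bounded spectrum $N_0$. Let $\delta=1/(1+\varepsilon^2\ell)$, so that $\varepsilon\sqrt\delta=\sqrt{(1-\delta)/\ell}$. With beam splitters, form
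\begin{align*}
z&=\sqrt{\frac{1-\delta}{\ell}}\sum_{i=1}^\ell z_i+\sqrt\delta\,z_0\\
&=\sqrt{1-\delta}\,\Big(Fu+\frac{1}{\sqrt\ell}\sum_{i=1}^\ell e_i+\frac{1}{\sqrt\ell}TPx_1\Big)+\sqrt\delta\,e_0,
\end{align*}
where the second line follows from (\ref{eq:telescope}). The whole network is loop-free.

The computation leading to (\ref{eq:Sigma}) used only (\ref{eq:key}). It shows that each of $e_1,\ldots,e_\ell$ has spectrum $\Sigma-FF^*$. These noises, $e_0$, $x_1$ and $u$ are mutually uncorrelated. Therefore
\[
F_\ell=\sqrt{1-\delta}\,F,\qquad
\Sigma_\ell=(1-\delta)\big(\Sigma+\ell^{-1}TPP^*T^*\big)+\delta N_0.
\]
Since $\delta\le1/(\varepsilon^2\ell)$, the estimate follows.
\end{proof}

Thus the advantage of feedback over a cascade, observed for two NOPAs in \cite{SN2015qip}, lies in the resources that it uses. A sufficiently long loop-free network can imitate any stable feedback network. We show next that, in the static case, feedback keeps the number of devices bounded however high the required accuracy.

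\section{Optimization in the infinite bandwidth limit}
\label{sec:optimization}
Let $\cA=\mathbb{C}$. The $\cR_v$ are now subspaces of $\mathbb{C}^{2n}$. The recursion (\ref{eq:reach}) stops as soon as none of them grows, so it takes at most $2n$ steps per station. Each $\cT_k$ is a real vector space of dimension
\begin{equation}
m_k=\dim\cT_k\le4nd_k.
\end{equation}
A family $T_j$ enters (\ref{eq:Sigma}) and (\ref{eq:balance}) only through the matrices
\[
Z_k=\sum_{j:\,k(j)=k}\operatorname{vec}(T_j)\operatorname{vec}(T_j)^T.
\]
These range over all positive semidefinite operators on $\cT_k$. Both $\Sigma$ and $H_v$ are affine in $Z=(Z_k)$. By a Schur complement, the constraints become the linear matrix inequalities
\begin{equation}
Z_k\ge0\quad\text{for all }k,\qquad
\begin{bmatrix}H_v(Z)&[F]_v\\ [F]_v^*&I\end{bmatrix}\ge0\quad\text{for all }v. \label{eq:lmi}
\end{equation}
The range of $H_v(Z)$ lies in $\cR_v$, so (\ref{eq:lmi}) forces the columns of $[F]_v$ to lie there too.

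\begin{theorem}
\label{th:sdp}
In the static case, $\cC$ is the set of pairs $(F,\Sigma(Z))$ with $(Z,F)$ satisfying (\ref{eq:lmi}). Every point in the relative interior of $\cC$ is exactly the response of an admissible network with $m_k\le4nd_k$ devices of each type $k$.
\end{theorem}
\begin{proof}
The first assertion was shown above. Call $(Z,F)$ \emph{strict} if it satisfies (\ref{eq:lmi}), each $Z_k$ is positive definite on $\cT_k$, and each $H_v(Z)-\cG([F]_v)$ is positive definite on $\cR_v$.

Strict points exist. Choose $U$ such that the columns of $[U]_v$ span $\cR_v$ for every $v$. Applying Theorem~\ref{th:main}(i) to the network of Lemma~\ref{lem:readout} gives $Z\ge0$ with $H_v(Z)\ge\varepsilon^2\cG([U]_v)$. Add a small multiple of the identity to each $Z_k$, and take $F=0$. By (\ref{eq:convex}), a proper convex combination of a strict point and a feasible point is strict. The images of the strict points thus form a dense convex subset of $\cC$, and such a subset contains the relative interior. It suffices to realize a strict point.

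Choose a basis of $\cT_k$ that is orthonormal for the inner product defined by $Z_k^{-1}$ and is adapted to the chain $\cT_k^0\subseteq\cT_k^1\subseteq\cdots$. Take the basis elements as the $T_j$ of type $k$. Orthonormality says that they reproduce $Z_k$. Call the least $r$ with $T_j\in\cT_{k(j)}^r$ the \emph{level} of $j$. We construct two local solutions of (\ref{eq:key}).

First, strictness gives $\cG(B_v)\le\rho^2\cG(A_v)$ for some $\rho\in(0,1)$. By Lemma~\ref{lem:leech} there is a solution $M$ with $\|M\|\le\rho$.

Second, the bases are adapted, so $\cR_v^r$ is spanned by the columns of $[I]_v$ and of those $[T_iP_{k(i)}]_v$ whose level is below $r$. Express each $[T_j]_v$ in this way, with $r$ the level of $j$, and express $[F]_v$ through all columns of $A_v$. This gives a solution $M'$ whose block from device $j$ to device $i$ vanishes unless $i$ has a lower level than $j$. It need not be a contraction, but $\det(I-PM'_{xy})=1$.

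Every $M(t)=(1-t)M+tM'$ solves (\ref{eq:key}). The polynomial $\det(I-PM_{xy}(t))$ is nonzero at $t=1$, and hence at all small $t>0$. For small $t>0$, then, $M(t)$ is passive and the network is admissible. Equation (\ref{eq:key}) shows that its closed-loop maps are $T$ and $F$.
\end{proof}

The existence of strict points is Slater's condition. It implies that every linear bound on the output spectrum that holds for all networks has a short certificate.

\begin{corollary}
\label{cor:dual}
Consider the static case without signal inputs. Let $W$ be real and symmetric, and let $b\in\mathbb{R}$. The bound $\Tr[W\Sigma]\ge b$ holds for all admissible networks if and only if there are Hermitian matrices $\Lambda_v\ge0$ such that $\Tr W-\sum_v\Tr[\Lambda_v\cG([I]_v)]\ge b$ and, for all $k$ and $U\in\cT_k$,
\[
\Tr[WUQ_kU^T]\ \ge\ \sum_v\Tr\big[\Lambda_v\big(\cG([UP_k]_v)-\cG([U]_v)\big)\big].
\]
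\end{corollary}
\begin{proof}
By Theorems~\ref{th:main} and \ref{th:sdp}, the infimum over networks is the infimum of $\Tr[W\Sigma(Z)]$ subject to $Z_k\ge0$ and $H_v(Z)\ge0$ on $\cR_v$. The stated conditions describe a feasible point of the dual program with value at least $b$. By Slater's condition, the dual attains the primal infimum whenever the latter is finite.
\end{proof}

We now return to the form of optimization used in \cite{SN2015acc,SNlocal}. Fix the number of devices. If $\tilde M_v$ has size $p_v\times q_v$, take it to be the upper left block of a unitary scattering matrix $\tilde S_v$ of order $p_v+q_v$. Every contraction arises in this way. Call an admissible design $\tilde S=(\tilde S_v)$ \emph{regular} if the matrices in (\ref{eq:AB}) satisfy
\begin{equation}
\operatorname{rank}A_v=\dim\cR_v\quad\text{for all }v. \label{eq:regular}
\end{equation}
This is the largest possible rank. The network constructed in Theorem~\ref{th:sdp} is regular, and it stays so if unconnected devices are added. The unitary groups are connected real analytic manifolds, so with at least $m_k$ devices of each type the regular designs form an open dense set.

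\begin{theorem}
\label{th:local}
In the static case, use at least $m_k$ devices of each type $k$, and let $f(F,\Sigma)$ be a real-valued convex function. If a regular design is a local minimizer of $f$ with respect to $\tilde S$, then it minimizes $f$ over $\cC$. In particular, it is optimal among all admissible networks with any number of devices.
\end{theorem}
\begin{proof}
We use the following fact over both $\mathbb{R}$ and $\mathbb{C}$. If $X$ has at least as many columns as rows, and $Y_t\ge0$ tends to $XX^*$, then $Y_t=X_tX_t^*$ with $X_t\to X$. To see this, write $X=(XX^*)^{1/2}O$ with $OO^*=I$, and take $X_t=Y_t^{1/2}O$.

Let $T,F,Z$ belong to the design, and define $D_v$ by
\begin{equation}
[A_v\ \ 0]\,\tilde S_v=[B_v\ \ D_v]. \label{eq:dilate}
\end{equation}
Suppose that a solution of (\ref{eq:lmi}) has smaller cost. Let $(Z(t),F(t))$, $0\le t\le1$, be the segment from $(Z,F)$ to that solution. It is feasible, and by convexity its cost is smaller than that of the design for every $t>0$. We lift it to nearby designs as $t\to0$.

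Apply the fact to the matrix whose columns are the $T_j$ of type $k$, written in coordinates of $\cT_k$. We obtain families $T(t)\to T$ that reproduce $Z(t)$. They define $A_v(t)\to A_v$ and $B_v(t)\to B_v$, which we regard, together with $D_v$, as maps into $\cR_v$. Feasibility and (\ref{eq:dilate}) give
\[
0\le\cG(A_v(t))-\cG(B_v(t))\ \longrightarrow\ \cG(D_v).
\]
By (\ref{eq:regular}), $D_v$ has $p_v\ge\dim\cR_v$ columns. Hence this difference equals $\cG(D_v(t))$ for some $D_v(t)\to D_v$.

The matrices $[A_v(t)\ \ 0]$ and $[B_v(t)\ \ D_v(t)]$ now have the same Gram matrix. By (\ref{eq:regular}), it converges to an invertible operator on $\cR_v$. Multiplying both matrices by its inverse square root gives matrices $O(t)$ and $O'(t)$ with orthonormal rows. Their limits satisfy $O'(0)=O(0)\tilde S_v$. Complete $O(0)$ by further rows to a unitary $\hat O$. By Gram-Schmidt orthogonalization, $O(t)$ and $O'(t)$ have unitary completions $\hat O(t)\to\hat O$ and $\hat O'(t)\to\hat O\tilde S_v$. Then
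\[
\tilde S_v(t)=\hat O(t)^*\hat O'(t)\to\tilde S_v,\qquad
[A_v(t)\ \ 0]\,\tilde S_v(t)=[B_v(t)\ \ D_v(t)].
\]
Admissibility is an open condition. So for small $t>0$ the design $\tilde S(t)$ is admissible, and by (\ref{eq:key}) its response is $(F(t),\Sigma(Z(t)))$. This contradicts local minimality.
\end{proof}

Regularity cannot be omitted. Let a squeezed source at one station be joined to an output at another by a line with $P=\sqrt\eta I_2$ and $Q=\epsilon I_2$, where $\epsilon>0$ is small. If both stations are switched off, so that $M=0$, then (\ref{eq:Sigma}) gives $\Sigma\ge I$ for all nearby designs. This is a local minimum of the variance of an output quadrature, although connecting the source gives squeezing.

An admissible static loop may be above its oscillation threshold once the devices are given a finite bandwidth. The next theorem shows that this costs only a factor of two in the number of devices.

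\begin{theorem}
\label{th:stable}
Let the library be over $H^\infty$. Assume that each $P_k(s)$ has a limit $P_k(0)$ as $s\to0$ in the right half-plane, and that each $N_k$ is continuous at zero frequency. Let $\cC_0$ be the set $\cC$ of the static library $(P_k(0),N_k(0))$. The zero-frequency response of every stable network with rational passive controllers lies in $\cC_0$. Conversely, every point of $\cC_0$ is a limit of such responses, using at most $8nd_k$ devices of each type $k$.
\end{theorem}
\begin{proof}
The limit at $s=0$ of a stable network is an admissible static network, which proves the first assertion. For the converse, by Theorem~\ref{th:sdp} it suffices to approximate an admissible static network with $m_k$ devices of each type. Let $M$ be its controller.

Take two copies of all its devices, inputs and outputs. Feed the second copy of $u$ with vacuum and discard the second copy of $z$. Use the controller
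\[
\varphi(s)\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}\otimes M,
\qquad
\varphi(s)=\frac1p\sum_{i=1}^p\frac{1}{1+2^is/\beta},\quad \beta>0.
\]
It is rational, local and passive, because $\varphi$ is real and $|\varphi|\le1$ on the right half-plane. Since $\varphi(0)=1$, the response at $s=0$ depends only on $\theta$, and it tends to the given static response as $\theta\to0$.

After diagonalizing the rotation, stability amounts to bounded invertibility of the two matrices
\begin{equation}
I-e^{\pm\imath\theta}\varphi(s)P(s)M_{xy} \label{eq:loops}
\end{equation}
on the right half-plane. For all small $\theta>0$, the segments $e^{\pm\imath\theta}[0,1]$ contain no reciprocal of an eigenvalue of $P(0)M_{xy}$. Fix such a $\theta$. By compactness there is $\delta>0$ such that the inverses of $I-e^{\pm\imath\theta}\zeta X$ are uniformly bounded whenever $\operatorname{dist}(\zeta,[0,1])\le\delta$ and $\|X-P(0)M_{xy}\|\le\delta$.

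For $\operatorname{Re}a\ge0$, the number $1/(1+a)$ has real part in $[0,1]$ and imaginary part of modulus at most $\min(|a|,|a|^{-1})$. Summing two geometric series gives $|\operatorname{Im}\varphi(s)|\le4/p$. Choose $p\ge4/\delta$, and choose $\rho>0$ such that $\|P(s)-P(0)\|\le\delta$ for $|s|\le\rho$. Then (\ref{eq:loops}) has a bounded inverse for $|s|\le\rho$, whatever $\beta$ is. For $|s|\ge\rho$ we have $|\varphi(s)|\le\beta/\rho$. A sufficiently small $\beta$ makes the loop gain at most $1/2$ there, and the network is stable.
\end{proof}

The results of Sections~\ref{sec:main} and \ref{sec:optimization} extend to uncertain devices. Suppose that the library depends on a parameter $\alpha\in\{1,\ldots,q\}$ common to all copies, and that one controller must be admissible for all $\alpha$. The response is then the list of the $q$ pairs $(F^\alpha,\Sigma^\alpha)$. In (\ref{eq:key}), (\ref{eq:balance}) and (\ref{eq:reach}), read $T$, $TP$, $F$ and $I$ as the vertical stacks of $T^\alpha$, $T^\alpha P^\alpha$, $F^\alpha$ and $I$, and apply (\ref{eq:Sigma}) for each $\alpha$. The proofs hold with $nq$ in place of $n$, after three changes. The Cayley-Hamilton theorem is applied to $\bigoplus_\alpha(I-P^\alpha M_{xy})$. The determinant in Theorem~\ref{th:sdp} becomes a product over $\alpha$. The constants in Theorem~\ref{th:stable} are chosen for all $\alpha$ at once.

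\section{Two stations joined by lossy lines}
\label{sec:two}
We apply Theorem~\ref{th:main} to the components of the dual-NOPA scheme, with $\cA=H^\infty$. The library contains a lossless infinite bandwidth NOPA (\ref{eq:nopa}) at each of the stations $1$ and $2$, and a line in each direction with
\[
P=\sqrt\eta\,e^{-s\tau}I_2,\qquad N=(1-\eta)I_2,\qquad 0<\eta<1,\quad\tau\ge0.
\]
The lines have $Q=0$. There are no signal inputs, and each station may have any number of output fields. Let $E_v$ be the projection onto the output quadratures at $v$, and put
\[
L_1=\sqrt\eta\,E_1+E_2,\qquad L_2=E_1+\sqrt\eta\,E_2.
\]
A real symmetric matrix $\gamma$ is a \emph{covariance matrix} if $\gamma+\imath\Omega\ge0$. Define
\begin{equation}
\mathcal{D}=\Big\{\frac{L_1\gamma_1L_1+L_2\gamma_2L_2}{1+\eta}:\ \gamma_1,\gamma_2\text{ covariance matrices}\Big\}. \label{eq:D}
\end{equation}
This set is closed, since a bound on the sum bounds both $\gamma_1$ and $\gamma_2$.

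\begin{theorem}
\label{th:two}
For this library, the spectrum of every stable network satisfies $\operatorname{Re}\Sigma(\omega)\in\mathcal{D}$ for almost all $\omega$. Conversely, for every delay $\tau\ge0$, each matrix in $\mathcal{D}$ is a limit of spectra of stable networks, uniformly over all frequencies.
\end{theorem}
\begin{proof}
For a NOPA, $P(I+\imath\Omega)P^T-(I+\imath\Omega)=Q$. Given a stable network, let $Y_v$ be the sum of $T_jQ_{k(j)}T_j^*$ over the NOPAs at $v$. Let $X_{12}$ be the sum of $T_j(I+\imath\Omega)T_j^*$ over the lines from $1$ to $2$, and define $X_{21}$ likewise. Average these matrices over the frequencies $\pm\omega$. Then $Y_v$ is real and symmetric, $X_{12},X_{21}\ge0$, and $\operatorname{Re}\Sigma=I+Y_1+Y_2$.

Put $G_v=E_v(I+\imath\Omega)$. On the imaginary axis, (\ref{eq:AB}) gives $B_vB_v^*\le A_vA_v^*$ almost everywhere. After averaging, this reads
\begin{equation}
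\begin{aligned}
J_1&:=G_1+Y_1+\eta X_{12}-X_{21}\ge0,\\
J_2&:=G_2+Y_2+\eta X_{21}-X_{12}\ge0.
\end{aligned} \label{eq:J}
\end{equation}
Define
\begin{equation}
\gamma_1=I+L_1^{-1}(\eta Y_1+Y_2)L_1^{-1},\qquad
\gamma_2=I+L_2^{-1}(Y_1+\eta Y_2)L_2^{-1}. \label{eq:gamma}
\end{equation}
Substitution gives the identities
\begin{equation}
\begin{aligned}
L_1(\gamma_1+\imath\Omega)L_1&=\eta J_1+J_2+(1-\eta^2)X_{12},\\
L_2(\gamma_2+\imath\Omega)L_2&=J_1+\eta J_2+(1-\eta^2)X_{21},\\
L_1\gamma_1L_1+L_2\gamma_2L_2&=(1+\eta)(I+Y_1+Y_2).
\end{aligned} \label{eq:identities}
\end{equation}
They show that $\operatorname{Re}\Sigma\in\mathcal{D}$.

Conversely, take covariance matrices $\gamma_1,\gamma_2$. Since $\eta<1$, we can solve (\ref{eq:gamma}) for real symmetric $Y_1,Y_2$. Set
\[
X_{12}=\frac{L_1(\gamma_1+\imath\Omega)L_1}{1-\eta^2},\qquad
X_{21}=\frac{L_2(\gamma_2+\imath\Omega)L_2}{1-\eta^2}.
\]
By (\ref{eq:identities}), the matrices defined in (\ref{eq:J}) are $J_1=J_2=0$. Every positive semidefinite matrix is a sum of terms $U(I+\imath\Omega)U^T$ with $U$ a constant real $2n\times2$ matrix, since $U\tilde K$ is an arbitrary complex vector. Every real symmetric matrix is a sum of terms $UQU^T$ for a NOPA, since its $Q$ is indefinite. In either case we say that the matrices $U$ \emph{represent} the sum.

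We next determine enough of $\cR_v$. If $g$ is a column of $[I]_v$ and $[U]_v=[g\ \ 0]$ for the NOPA at $v$, then $[UP]_v=[h_1g\ \ h_2g^\#]$. Hence $\cR_v$ contains the range of $E_v$. Write $\Delta=e^{-s\tau}$. The line leaving $v$ then adds $\Delta$ times the range of $I-E_v$. So $\cR_v$ contains the columns of
\[
\Theta_v=E_v+\Delta(I-E_v),
\]
and also those of $\Delta I$.

Fix $c\ge\max(\|X_{12}\|,\|X_{21}\|)$. We take the following family, all of whose members lie in the spaces $\cT_k$:
\begin{itemize}
\item for the lines in the two directions, $\Delta$ times matrices representing $X_{12}$ and $X_{21}$;
\item for the NOPAs at $v$, $\Theta_v$ times matrices representing $cI$, together with $\Delta^2$ times matrices representing $Y_v-cI$.
\end{itemize}
Both $\Delta$ and $\Theta_v$ are unitary on the imaginary axis, so (\ref{eq:Sigma}) gives $\Sigma=I+Y_1+Y_2$ at all frequencies.

Identify $H^2$ with $L^2(0,\infty)$ by the Laplace transform. Then $\cG(\Delta)$ and $\cG(\Delta^2)$ are the projections onto $t>\tau$ and $t>2\tau$. The operator $H_1$ in (\ref{eq:balance}) is therefore multiplication by
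\[
\begin{cases}
G_1+cE_1,&0<t<\tau,\\
G_1+cI-X_{21},&\tau<t<2\tau,\\
J_1=0,&t>2\tau.
\end{cases}
\]
It is nonnegative, and so is $H_2$ by symmetry. Thus $I+Y_1+Y_2$ belongs to $\cC$. By (\ref{eq:identities}) it is the prescribed element of $\mathcal{D}$, and Theorem~\ref{th:main}(ii) completes the proof.
\end{proof}

Taking $\gamma_1=\gamma_2=\gamma$ shows that for every covariance matrix $\gamma$, partitioned by station, one can approach the flat spectrum
\begin{equation}
\begin{bmatrix}\gamma_{11}&\lambda\gamma_{12}\\ \lambda\gamma_{12}^T&\gamma_{22}\end{bmatrix},
\qquad\lambda=\frac{2\sqrt\eta}{1+\eta}. \label{eq:lambda}
\end{equation}
The local states are reproduced exactly, and $1-\lambda$ is of second order in the loss $1-\eta$. Delay narrows the entanglement band of the dual-NOPA scheme \cite{SN2015qip}. The theorem shows that larger networks of the same idealized components can avoid this effect.

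\begin{corollary}
\label{cor:phase}
For the same library, with one output field at each station and output phase noise $\mathbb{E}e^{\imath\psi}=\mu\in[0,1]$, every stable network satisfies
\begin{equation}
V_\mu\ \ge\ 4\sqrt{1-\frac{4\eta\mu^2}{(1+\eta)^2}} \label{eq:phase}
\end{equation}
at almost every frequency. For every delay, the bound can be approached uniformly over all frequencies.
\end{corollary}
\begin{proof}
If $W>0$ and $\gamma$ is a covariance matrix, then $\Tr[W\gamma]$ is at least twice the sum of the symplectic eigenvalues of $W$. Indeed, Williamson's theorem \cite{Weedbrook2012} reduces this to the fact that a one-mode covariance matrix has trace at least $2$. For $\mu<1$, each $L_vW_\mu L_v$ is positive definite, with symplectic eigenvalues
\[
\tfrac12\Big(\sqrt{(1+\eta)^2-4\eta\mu^2}\pm(1-\eta)\Big).
\]
Since $V_\mu=\Tr[W_\mu\operatorname{Re}\Sigma]$, Theorem~\ref{th:two} gives (\ref{eq:phase}). The case $\mu=1$ follows by continuity.

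For the converse, use (\ref{eq:lambda}) with the two-mode squeezed state $\gamma_{11}=\gamma_{22}=I_2\cosh r$, $\gamma_{12}=-\sigma\sinh r$, where $\tanh r=\mu\lambda$. Then $V_\mu=4(\cosh r-\mu\lambda\sinh r)=4\sqrt{1-\mu^2\lambda^2}$.
\end{proof}

For comparison, consider the dual-NOPA loop of \cite{SNlocal} with lossless amplifiers at zero frequency. Put $h=-h_2$, with $0<h<1/\sqrt\eta$. Solving the loop gives
\[
V_\mu=2(1+\mu)g(h)+2(1-\mu)g(-h),\qquad g(h)=\frac{2(1+h^2)}{(1+\sqrt\eta\,h)^2}-1,
\]
where $g(h)$ and $g(-h)$ are the squeezed and antisqueezed variances relative to the vacuum. For $\mu=1$ the loop meets (\ref{eq:phase}) at $h=\sqrt\eta$, but with much more antisqueezing than necessary. At $\eta=0.9$ its antisqueezed variance is $379$, whereas the spectrum in the proof above has the same squeezing with an antisqueezed variance of $37.9$. Table~\ref{tb:phase} shows the resulting gap under phase noise. Its last column is a numerical minimum over $h$.

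\begin{table}[htbp]
\centering
\caption{Mean EPR variance $V_\mu$ under output phase noise for $\eta=0.9$}\label{tb:phase}
\begin{tabular}{|c|c|c|}
\hline
$\mu$ & Infimum over all networks & Dual-NOPA loop, best pump\\
\hline
$1$ & $0.211$ & $0.211$\\
\hline
$0.9999$ & $0.218$ & $0.241$\\
\hline
$0.999$ & $0.276$ & $0.340$\\
\hline
$0.99$ & $0.602$ & $0.689$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We have characterized, up to closure, the responses of distributed linear quantum networks built from ideal passive optics and any number of copies of given stable noisy devices. Unitarity, decentralization and closed-loop stability together reduce to linear reachability conditions and one convex inequality per station. In the infinite bandwidth limit the problem is a semidefinite program, a bounded number of devices approaches the optimum, and with that many devices regular local minimizers of convex costs are global.

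Two problems remain open. The broadband inequality is infinite dimensional, and we have no bound, uniform over the targets, on the number of devices needed for a given accuracy on a band. With fewer than $m_k$ devices of type $k$, the static problem acquires a rank constraint on $Z_k$, and it would be useful to know how much performance this constraint can cost.

\end{document}
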